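# The Price of Modality-Specific Measurement Errors: Sharp Limits of Variable Selection in Sparse Regression With Unknown Error Variances

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

AdapDISCOM aims to select variables from block-missing multimodal data in which each modality has its own unknown measurement error variance. We study how well any method can do this in the worst case, given uncorrelated errors and no replicates or error-free data. Let $s$ be the sparsity and $K$ the number of modalities. Let $\kappa$ bound the error variances relative to the smallest eigenvalue of the latent covariance, and let the coefficient vector have norm at most one.

Consider first well-conditioned designs and fixed $K$. For fixed $t\ge1$, $\kappa\le1/2$ and large $s$, keeping $s\binom{K+t}{K}$ predictors reduces the omitted signal to order $\kappa^{t+1}$ plus sampling error. Keeping any fixed fraction fewer leaves order $\kappa^t$ at every sample size. For fixed $\kappa$, retaining all true predictors when their coefficients are at least $1/R$ takes order $s(\log R)^K$ predictors, provided that $(\log R)^{K+1}\lesssim s\le R$ and the sample is large enough. Both lower bounds hold in Gaussian models satisfying the irrepresentable condition.

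We then drop all restrictions on $K$ and on the smallest coefficient. The largest number of predictors that can occur in $s$-sparse models with the same observable population covariances lies between $2^s-1$ and $(2^s-1)(1+\kappa^2/4)^s$, however large the dimension. When $\kappa$ is small enough in terms of $s$, this number equals $2^s-1$, and the largest number of such supports of size $s$ is the $s$th Catalan number.

## 2 Introduction

Studies that combine imaging, genetic and clinical measurements rarely record every modality on every subject. Their instruments also differ in precision, often by unknown amounts. An analyst who wants a short list of predictors must allow for both problems.

For missing blocks alone, much is understood. DISCOM (Yu et al., 2020) runs the Lasso on covariances estimated from all available pairs, and Risebrow and Berrett (2026) obtain minimax rates in terms of pairwise sample sizes. Measurement errors with known or estimable covariance are also well studied. Corrected procedures give consistent estimation (Loh and Wainwright, 2012; Rosenbaum and Tsybakov, 2013; Belloni et al., 2017) and consistent selection (Sørensen et al., 2015; Datta and Zou, 2017). They also give sure screening in the sense of Fan and Lv (2008), meaning a small set that contains every true predictor (Nghiem et al., 2021).

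Less is known when the variances are unknown. In Gaussian models the coefficients are then only partially identified (Klepper and Leamer, 1984). The bounds of Rosenbaum and Tsybakov (2010) are small only when the errors are small. Chen and Caramanis (2012) recover the support without knowing the variances, but assume independent predictors. Sørensen et al. (2015) prove selection consistency of the uncorrected Lasso under an exact algebraic relation between the error and predictor covariances.

AdapDISCOM (Baldé et al., 2025) gives each modality its own weight in order to accommodate errors of different sizes, and it comes with a selection consistency theorem. The proof treats the covariance of the recorded predictors as that of the latent ones, so it covers the error-free case. None of these works says how many predictors must be kept when the design is correlated and the $K$ variances are unknown.

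This paper addresses that question. Its contributions are:

1. a procedure that combines $\binom{K+t}{K}$ sparse fits and, for well-conditioned designs and fixed $K,t$, omits signal of order $\kappa^{t+1}$ plus sampling error (Theorem 1);
2. Gaussian examples showing that this binomial coefficient is sharp for large $s$ (Theorem 2 and Corollary 1);
3. the order $s(\log R)^K$ of the sure screening size for fixed $K$ and $\kappa$, in the range given above (Corollary 2);
4. population-level bounds that need neither a minimum signal strength nor an upper eigenvalue bound, and that are exact for small $\kappa$ (Theorems 3 and 4).

Several tools are borrowed. Approximating a parametric family of solutions by a few of its members is the reduced basis method (Binev et al., 2011), and the Neumann series bound on the dimension is standard there (Bachmayr and Cohen, 2017). We also use the maximal volume principle (Goreinov and Tyrtyshnikov, 2001), Lagrange interpolation on a simplex lattice (Nicolaides, 1972) and volume sampling (Deshpande et al., 2006).

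Section 3 presents the model, the procedure and the theorems. Section 4 gives a small example, and Sections 5 and 6 discuss the results. All proofs are in the Appendix.

## 3 Method

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix. The vector $b_A$ equals $b$ on $A$ and zero elsewhere, and $e_j$ is the $j$th coordinate vector.

### 3.1 Block-missing data with unknown error variances

All variables are centered, and
$$y=x^\top\beta^0+\varepsilon,\qquad z=x+w,$$
where $x\in\mathbb R^p$, $w$ and $\varepsilon$ are uncorrelated. The predictors are divided into $K$ known modalities. For $d\in\mathbb R^K$, let $D(d)$ be the diagonal matrix equal to $d_k$ on modality $k$. We assume that $\operatorname{Cov}(x)=\Sigma$ and $\operatorname{Cov}(w)=D=D(\tau_1^2,\dots,\tau_K^2)$, both unknown. The observable covariances are
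$$\Gamma=\operatorname{Cov}(z)=\Sigma+D,\qquad C=\operatorname{Cov}(z,y)=\Sigma\beta^0. \tag{1}$$
Let $J$ be the support of $\beta^0$.

The latent variances are not known in the units of $z$. If they were, $D$ could be read from the diagonal of $\Gamma$ and the known-variance theory would apply. We therefore regard the unit variances in Baldé et al. (2025) as a choice of scale, which does not affect $J$.

The data are independent copies of $(z,y)$, with modalities missing completely at random. A *procedure* is a possibly randomized rule that maps these data, including any used for tuning, to a set $\widehat A$ of predictors. Its *omitted signal* is $\|\beta^0_{\widehat A^c}\|$. This bounds from below the error of every estimate supported on $\widehat A$, even one refitted later on error-free data.

Our procedure uses a symmetric estimate $\widetilde\Gamma$, an estimate $\widetilde C$ and a number $\delta>0$ such that
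$$\|\widetilde\Gamma-\Gamma\|_{\max}\le\delta,\qquad\|\widetilde C-C\|_{\max}\le\delta. \tag{2}$$
Let $n_*\ge24\log p$ be the smallest pairwise sample size. If $y$ and the $z_j$ are uniformly sub-Gaussian, the pairwise sample covariances satisfy (2) with probability at least $1-8/p$, for $\delta$ a constant multiple of $\sqrt{\log p/n_*}$. Huber estimates do the same under bounded fourth moments. These are the covariance bounds in Theorems 1 and 2 of Baldé et al. (2025), applied to $(z,y)$.

### 3.2 Selection by several sparse fits

Fix an integer $t\ge0$ and bounds $s,\kappa,\Lambda$ as in (A1)–(A3) below. Put
$$N=N_t=\binom{K+t}{K},\qquad \zeta=\big(24\Lambda+5\sqrt{N+1}\big)s\delta.$$
For every $d\in[0,\kappa]^K$ whose entries are multiples of $\delta$, set $\widehat\Sigma_d=\widetilde\Gamma-D(d)$ and do the following.

1. Discard $d$ unless some $S\succeq I$ satisfies $\|S-\widehat\Sigma_d\|_{\max}\le\delta$.
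2. Compute a Dantzig selector (Candès and Tao, 2007): minimize $\|b\|_1$ subject to $\|\widehat\Sigma_db-\widetilde C\|_{\max}\le3\sqrt s\,\delta$. Discard $d$ if this is infeasible. Otherwise let $b^d$ keep the $s$ largest entries of the solution in absolute value.
3. Call $b^d$ a *candidate* if $\|b^d\|\le2$ and every $(N+1)s$ or fewer entries of $\widehat\Sigma_db^d-\widetilde C$ have Euclidean norm at most $\zeta$.

Choose $N$ candidates that span a parallelepiped of maximal volume. If the candidates have rank less than $N$, choose a basis among them instead. Let $\widehat V$ be the span of the chosen vectors and $\widehat A_t$ the union of their supports, so that $|\widehat A_t|\le N_ts$.

Steps 1 and 2 are convex programs. For fixed $K$, $t$ and $\kappa$, the number of programs and of volumes to compute is polynomial in $1/\delta$.

### 3.3 Theoretical Study

We use the following assumptions.

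**(A1).** $|J|\le s$ and $\|\beta^0\|\le1$.

**(A2).** $\Sigma\succeq I$, and $0\le\tau_k^2\le\kappa$ for every $k$.

**(A3).** $\Sigma\preceq\Lambda I$.

Throughout, $\kappa>0$ and $\kappa_1=\min(\kappa,1/2)$.

#### 3.3.1 Omitted Signal

**Theorem 1.** *Assume (A1)–(A3), (2) and $12(N_t+1)s\delta\le1$. Then*
$$\|\beta^0_{\widehat A_t^c}\|\le\operatorname{dist}(\beta^0,\widehat V)\le4(N_t+1)\,\kappa\Big(\frac{2\kappa}{1+2\kappa}\Big)^t+60\Lambda(N_t+1)^{3/2}s\delta.$$

*Remark.* For fixed $K$ and $t$, the sample size condition follows from $s\sqrt{\log p/n_*}=o(1)$, which AdapDISCOM assumes. The second term is then the AdapDISCOM rate with $\|\beta^0\|_1$ replaced by its bound $\sqrt s$. The first term is the cost of not knowing the variances.

**Theorem 2.** *For each $K\ge1$ there is $c_K\in(0,1)$ with the following property. Let $t\ge1$, $s_0=N_t(1+t+tK)$ and $s>s_0$. There are $N_t$ Gaussian models with $K$ modalities and $p\le N_ts$ predictors such that:*

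- *all of them give $(z,y)$ the same distribution;*
- *all satisfy (A1)–(A3) with $\Lambda=3$, and $\|\Sigma_{J^cJ}\Sigma_{JJ}^{-1}\|_\infty\le1/32$;*
- *every nonzero coefficient is at least $(c_K\kappa_1)^t/\sqrt{s-s_0}$ in absolute value.*

*For every sample size and every procedure, the following hold.*

*(a) If $|\widehat A|\le M$, then in one of the models*
$$\mathbb E\|\beta^0_{\widehat A^c}\|^2\ge(c_K\kappa_1)^{2t}\Big(1-\frac{M}{N_t(s-s_0)}\Big).$$

*(b) If $P(J\subseteq\widehat A)\ge\pi$ in each model, then $\mathbb E|\widehat A|\ge\pi N_t(s-s_0)$.*

*(c) In one of the models, the expected $F_1$-score is at most $2/(N_t+1)+2s_0/(s-s_0)$.*

The examples can be padded with independent irrelevant predictors. In the corollaries, the worst case is taken over all dimensions and all divisions into $K$ modalities.

**Corollary 1.** *Fix $K$, $t\ge1$, $\Lambda\ge3$ and $\eta\in(0,1)$. Let $\kappa\le1/2$, $s\ge2s_0/\eta$ and*
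$$\binom{K+t-1}{K}\le\frac Ms\le(1-\eta)\binom{K+t}{K}.$$
*Under (A1)–(A3) and (2), the set $\widehat A_{t-1}$ has at most $M$ elements and omitted signal at most $a_1(\kappa^t+s\delta)$. Every procedure that keeps at most $M$ predictors has root mean squared omitted signal at least $a_2\kappa^t$ in some model satisfying (A1)–(A3). The constants $a_1,a_2>0$ depend only on $K,t,\Lambda,\eta$.*

*Remark.* The best attainable power of $\kappa$ is therefore a step function of $M/s$. With one common error variance, the steps occur at $1,2,3,4,\dots$. With the three modalities of the AdapDISCOM simulations, they occur at $1,4,10,20,\dots$. For three modalities and large $s$, part (c) with $t=1$ already limits the worst-case $F_1$-score to $2/5+o(1)$.

#### 3.3.2 Sure Screening

**Corollary 2.** *Fix $K$, $\kappa$ and $\Lambda\ge3$. There are constants $a_3,a_4>0$ such that the following holds whenever $R\ge a_3$ and $a_3(\log R)^{K+1}\le s\le R$. Consider the models satisfying (A1)–(A3) and $\min_{j\in J}|\beta_j^0|\ge1/R$.*

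*(a) If (2) holds with $\delta\le a_4/\{sR(\log R)^{3K/2}\}$, then a choice of $t$ depending only on $R,K,\kappa$ gives $J\subseteq\widehat A_t$ and $|\widehat A_t|\le a_3s(\log R)^K$.*

*(b) At any sample size, a procedure with $P(J\subseteq\widehat A)\ge1/2$ in all the Gaussian models of this class has $\mathbb E|\widehat A|\ge a_4s(\log R)^K$ in one of them.*

*Remark.* The examples satisfy the irrepresentable condition and $\|\Sigma_{JJ}^{-1}\|_\infty\le\sqrt s$. Their latent variances lie in $[3/2,2]$. After standardization, the latent models therefore meet the conditions of Theorem 3 in Baldé et al. (2025), for a suitable penalty, whenever $s^{3/2}R\sqrt{\log p/n_*}\to0$. That theorem consequently has no extension to unknown error variances, for any procedure.

For instance, take $R=(n_*/\log p)^{1/6}\to\infty$ and $s$ in the stated range. Error-free data then give exact selection in the examples. With errors, the sure screening size has order $s\log^K(n_*/\log p)$, so each modality costs one logarithmic factor.

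#### 3.3.3 Identification Without a Minimum Signal Strength

The size in Corollary 2 grows with both $K$ and $R$. We now show that sparsity limits the ambiguity even when both are unrestricted.

Call $\beta$ *compatible* with $(\Gamma,C)$ if it is the coefficient vector of a model satisfying (1), (A1) and (A2). Take suprema over all $p$, all $K$, all divisions into modalities and all pairs $(\Gamma,C)$, and define:

- $\mathcal U(s,\kappa)$, the largest size of the union of all compatible supports;
- $\mathcal L(s,\kappa)$, the largest number of compatible supports of size exactly $s$.

The union is the smallest set determined by $(\Gamma,C)$ that is certain to contain $J$.

**Theorem 3.** *For all $s\ge1$ and $\kappa>0$,*
$$2^s-1\le\mathcal U(s,\kappa)\le(2^s-1)(1+\kappa^2/4)^s.$$
*The lower bound needs only $K=s$ modalities. If $\kappa\ge4$, then also $\mathcal U(s,\kappa)\ge(\lfloor\kappa\rfloor-2)^s$. Hence $\log\mathcal U(s,\kappa)\asymp s\log(2+\kappa)$ for $s\ge2$, with absolute constants.*

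**Theorem 4.** *For all $s\ge1$ and $\kappa>0$,*
$$\frac1{s+1}\binom{2s}{s}\le\mathcal L(s,\kappa)\le s!\,(1+\kappa^2/4)^s.$$
*If $\kappa^2\le(4s)^{-s-1}$, then*
$$\mathcal L(s,\kappa)=\frac1{s+1}\binom{2s}{s}\qquad\text{and}\qquad\mathcal U(s,\kappa)=2^s-1.$$

*Remark.* Without errors, the two quantities are $1$ and $s$. Any positive error bound makes both exponential in $s$. The examples for $2^s-1$ and for the Catalan number can be taken with arbitrarily small correlations.

## 4 Example

The ambiguity already appears with three predictors and one modality. Let
$$\Gamma=\begin{pmatrix}2&1/4&1/4\\1/4&2&0\\1/4&0&2\end{pmatrix},\qquad C=\frac1{800}\begin{pmatrix}1102\\185\\137\end{pmatrix}.$$
If $\tau^2=0$, then (1) gives $\beta^0=(137,6,0)^\top/200$. If $\tau^2=1/2$, it gives $\beta^0=(185,0,-8)^\top/200$. Both models satisfy (A1) and (A2) with $s=2$ and $\kappa=1/2$. Thus two supports and three predictors remain possible, which matches the lower bounds of Theorems 3 and 4 at $s=2$.

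## 5 Discussion

These results do not contradict favorable simulations. They concern the worst case, and the examples rely on exact cancellations and small coefficients. We have not optimized $c_K$, and we do not claim that the sampling term in Theorem 1 is optimal. The upper bounds in Theorems 3 and 4 use population covariances.

The lower bounds can be avoided with more information. Replicates, known latent variances or error-free validation data can identify $D$. Suitable non-Gaussian assumptions can also restore identification (Reiersøl, 1950).

We leave two questions unresolved. One is the size of the union of compatible supports for fixed $K\ge2$ without a minimum signal strength. The other is whether $\mathcal L(s,\kappa)$ grows only exponentially in $s$ for every fixed $\kappa$.

## 6 Conclusion

When each modality has an unknown error variance, no procedure based on the noisy data alone selects the true model consistently over the classes studied here. For well-conditioned designs, a procedure can instead report the union of a few sparse fits. For fixed $K$ and $t$ and large $s$, the resulting budget of $s\binom{K+t}{K}$ predictors is asymptotically the least that brings the omitted signal below order $\kappa^t$ as $\kappa\to0$.

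## 7 Appendix

### 7.1 Proof

#### Proof of Theorem 1

**Step 1: one candidate is close to $\beta^0$.** Round each $\tau_k^2$ down to a multiple of $\delta$ to obtain $d$. Then $\Gamma-D(d)\succeq\Sigma\succeq I$, so $d$ passes the first test. Also $\|\widehat\Sigma_d-\Sigma\|_{\max}\le2\delta$. Hence every $b$ with $\|b\|_1\le\sqrt s$ satisfies
$$\|(\widehat\Sigma_db-\widetilde C)-(\Sigma b-C)\|_{\max}\le3\sqrt s\,\delta.$$
In particular $\beta^0$ is feasible, and the minimizer $b$ has $\|b\|_1\le\|\beta^0\|_1\le\sqrt s$.

For $\Delta=b-\beta^0$, it follows that $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$ and $\|\Sigma\Delta\|_{\max}\le6\sqrt s\,\delta$. Therefore
$$\|\Delta\|^2\le\Delta^\top\Sigma\Delta\le2\sqrt s\,\|\Delta\|\cdot6\sqrt s\,\delta.$$
Since $b^d$ is a nearest $s$-sparse vector to $b$,
$$\|b^d-\beta^0\|\le2\|\Delta\|\le24s\delta\le1. \tag{3}$$
Thus $\|b^d\|\le2$ and $\|b^d\|_1\le2\sqrt s$. The residual $\widehat\Sigma_db^d-\widetilde C$ equals $\Sigma(b^d-\beta^0)$ plus a vector of max norm at most $5\sqrt s\,\delta$. By (A3) and (3), $b^d$ is a candidate.

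**Step 2: any $N+1$ candidates are close to a subspace of dimension at most $N$.** Let $U$ be the union of their supports, and restrict all vectors and matrices to $U$. Put $G=\widetilde\Gamma_{UU}$.

Take one of the candidates $b=b^d$, and write $D=D(d)$ and $r=(G-D)b-\widetilde C$. Then $\|r\|\le\zeta$. The first test gives
$$G-D\succeq(1-|U|\delta)I\succeq I/2.$$
Hence $\|G^{-1}\|\le2$, and $T=G^{-1/2}DG^{-1/2}$ satisfies $0\preceq T\preceq\varrho I$ with $\varrho=2\kappa/(1+2\kappa)$. Iterating $b=G^{-1}(\widetilde C+r)+G^{-1}Db$ gives
$$b=Q(d)\widetilde C+Q(d)r+(G^{-1}D)^{t+1}b,\qquad Q(d)=\sum_{l=0}^tG^{-1/2}T^lG^{-1/2}.$$
Here $0\preceq Q(d)\preceq(G-D)^{-1}\preceq2I$. Moreover, $(G^{-1}D)^{t+1}=G^{-1/2}T^tG^{-1/2}D$ has norm at most $2\kappa\varrho^t$.

The map $d\mapsto Q(d)\widetilde C$ is a polynomial of degree at most $t$ in $K$ variables. Its coefficient vectors span a subspace $W$ of dimension at most $N$. Each of the $N+1$ candidates is therefore within $\theta=4\kappa\varrho^t+2\zeta$ of $W$.

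**Step 3: every candidate is close to $\widehat V$.** This is immediate if the candidates have rank at most $N$. Otherwise let $b_1,\dots,b_N$ be the chosen candidates and let $b_0$ be another one.

Their projections on $W$ are linearly dependent. Normalize the dependence so that its largest coefficient has absolute value one. The corresponding $b_i$ is then within $(N+1)\theta$ of the span of the others. By maximality of the volume,
$$\operatorname{dist}(b_0,\widehat V)\operatorname{vol}(b_1,\dots,b_N)=\operatorname{vol}(b_0,\dots,b_N)\le(N+1)\theta\operatorname{vol}(b_1,\dots,b_N).$$
With (3), this gives $\operatorname{dist}(\beta^0,\widehat V)\le(N+1)\theta+24s\delta$, which implies the stated bound. The first inequality of the theorem holds because $\widehat V$ is supported on $\widehat A_t$. ∎

#### Proof of Theorem 2

**Step 1: the error variances.** Index the models by the $N=N_t$ vectors $\lambda=(\lambda_0,\dots,\lambda_K)$ of nonnegative integers with sum $t$. Put $h=\kappa_1/(4t)$, $g=1/(20K)$ and $s'=s-s_0$. In model $\lambda$, define $\tau_k^2$ by
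$$\frac1{2-\tau_k^2}=\frac12+h\lambda_k,\qquad k=1,\dots,K.$$
Then $0\le\tau_k^2\le4h\lambda_k\le\kappa_1$. For a predictor $j$ in modality $k$, write $\nu_j=1/(2-\tau_k^2)\in[1/2,5/8]$.

**Step 2: the observable covariances.** For each index $\alpha$ in the same set, build a chain of predictors $v_0,\dots,v_t$ in modality 1. Label its $t$ links, in any order, by the pairs $(k,i)$ with $0\le k\le K$ and $0\le i<\alpha_k$. Each link has $K$ further predictors, called mediators, each having covariance $g$ with both ends of the link.

- For a label $(k,i)$ with $k\ge1$, all the mediators belong to modality $k$. The two ends have covariance $g^2(K/2+Khi)$.
- For a label $(0,i)$, there is one mediator in each modality. The two ends have covariance $g^2\{K/2+h(t-i)\}$.

Attach to the chain a set $B_\alpha$ of $s'$ predictors in modality 1, each having covariance $g/\sqrt{s'}$ with $v_t$. Let $\Gamma$ have diagonal entries 2 and no other nonzero entries. Let $C$ equal $N^{-1/2}$ at the start $v_0$ of every chain and zero elsewhere. Exactly $s_0$ predictors lie outside the sets $B_\alpha$.

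Without those sets, the off-diagonal row sums are at most $2Kg+\frac54Kg^2<0.11$. The attachments of the sets $B_\alpha$ have operator norm $g\le0.05$. Hence $\Sigma=\Gamma-D$ satisfies $I\preceq\Sigma\preceq3I$.

Set $\beta=\Sigma^{-1}C$, so that $\|\beta\|\le\|C\|=1$. Take $x,w,\varepsilon$ independent Gaussian, with $\operatorname{Var}(\varepsilon)=2-C^\top\Sigma^{-1}C\ge1$. Then $(z,y)$ has the same distribution in every model.

**Step 3: the supports.** In one chain, eliminate the mediators and $B_\alpha$ from $\Sigma\beta=C$. The Schur complement is tridiagonal, dominates $I$, and has diagonal entries at most 2. Its entry on link $l$ is $\Gamma_{v_{l-1}v_l}-g^2\sum_j\nu_j$, where the sum runs over the mediators of the link. For the label $(k,i)$, this equals
$$\gamma_l=\begin{cases}g^2Kh(i-\lambda_k),&k\ge1,\\ g^2h(\lambda_0-i),&k=0.\end{cases}$$
Now eliminate $v_t,\dots,v_1$ in turn. The pivots $\omega_l$ lie in $[1,2]$, and
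$$\beta_{v_0}=N^{-1/2}/\omega_0,\qquad\beta_{v_l}=-\gamma_l\beta_{v_{l-1}}/\omega_l. \tag{4}$$
A mediator $j$ of link $l$ and a predictor $j'\in B_\alpha$ satisfy
$$\beta_j=-g\nu_j(\beta_{v_{l-1}}+\beta_{v_l}),\qquad\beta_{j'}=-g\nu_{j'}\beta_{v_t}/\sqrt{s'}. \tag{5}$$
Since $|\gamma_l|\le1/2$, we have $|\beta_j|\ge g|\beta_{v_{l-1}}|/4$.

Call link $l$ *broken* if $\gamma_l=0$. Chain $\alpha$ has no broken link exactly when $\lambda_k\ge\alpha_k$ for all $k$. Both vectors sum to $t$, so this means $\alpha=\lambda$.

The support therefore contains all of chain $\lambda$, including its mediators and $B_\lambda$. In every other chain it ends with the mediators of the first broken link. In particular $s'\le|J|\le s$.

**Step 4: the size of the coefficients.** Suppose that the first $l$ links of a chain are unbroken, and that $n_k$ of them have a label $(k,\cdot)$. For fixed $k$, each positive value of $|\lambda_k-i|$ occurs at most twice. Hence
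$$\prod_{m\le l}|\gamma_m|\ge(g^2h)^l\prod_{k=0}^K\frac{n_k!}{2^{n_k}}\ge\Big(\frac{g^2h}{2(K+1)}\Big)^l\,l!\ge e^{-t}\Big(\frac{g^2\kappa_1}{8(K+1)}\Big)^l.$$
We used $l!/\prod_kn_k!\le(K+1)^l$ and $t^l/l!\le e^t$. Combine this with (4), (5) and $N\le(K+1)^t$. Every nonzero coefficient is then at least $(c_K\kappa_1)^t/\sqrt{s'}$ in absolute value, with $c_K=g^3/\{128e(K+1)^{3/2}\}$.

**Step 5: the irrepresentable condition.** A row $\Sigma_{vJ}$ with $v\notin J$ is nonzero only when $v$ immediately follows the first broken link of its chain. Since $\gamma_l=0$ on that link,
$$\Sigma_{vJ}=\sum_jg\nu_j\Sigma_{jJ},$$
where the sum runs over its mediators. These belong to $J$, so $\|\Sigma_{vJ}\Sigma_{JJ}^{-1}\|_1\le\frac58Kg=1/32$.

**Step 6: consequences.** The set $\widehat A$ has the same distribution in all the models, and the sets $B_\lambda$ are disjoint. In model $\lambda$,
$$\|\beta_{\widehat A^c}\|^2\ge(c_K\kappa_1)^{2t}\big(1-|\widehat A\cap B_\lambda|/s'\big).$$
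Averaging over $\lambda$ proves (a). Part (b) follows from $\mathbb E|\widehat A|\ge s'\sum_\lambda P(B_\lambda\subseteq\widehat A)$.

For (c), fix $\widehat A$ and put $a=\sum_\lambda|\widehat A\cap B_\lambda|\le Ns'$. The average over $\lambda$ of $F_1=2|\widehat A\cap J|/(|\widehat A|+|J|)$ is at most
$$\frac{2s_0}{s'}+\frac{2a}{N(a+s')}\le\frac{2s_0}{s'}+\frac2{N+1}.\qquad∎$$

#### Proof of Corollaries 1 and 2

For Corollary 1, apply Theorem 1 with $t-1$ in place of $t$. If its condition on $\delta$ fails, the upper bound is trivial because the omitted signal is at most one. For the lower bound, the last factor in Theorem 2(a) is at least $1-(1-\eta)/(1-\eta/2)\ge\eta/2$.

For Corollary 2, note that $t^K/K!\le N_t\le(t+1)^K$. In part (a), take $t$ of order $\log R$, large enough that the first term of Theorem 1 is below $1/(2R)$. For small $a_4$, the condition of that theorem holds and the second term is also below $1/(2R)$. No coefficient of size $1/R$ can then be omitted.

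In part (b), take the largest $t$ with $(c_K\kappa_1)^t\ge R^{-1/2}$. For large $a_3$, we have $t\ge1$, $t\asymp\log R$ and $s_0\le s/2$. The nonzero coefficients in Theorem 2 are at least $(Rs)^{-1/2}\ge1/R$, and Theorem 2(b) applies. ∎

#### Proof of the upper bounds in Theorems 3 and 4

Fix a pair $(\Gamma,C)$ that has a compatible vector. Put $\Omega=\Gamma^{-1}$ and $q=(1+\kappa^2/4)^{-1}$. For a set $A$ of predictors, define
$$H_A=\operatorname{span}\big(\{\Omega C\}\cup\{e_j,\Omega e_j:j\in A\}\big),\qquad V_A=\{v\in H_A:v_A=0\}.$$
These spaces depend only on $(\Gamma,C)$ and $A$. The space $H_A$ increases with $A$ and is the orthogonal sum of $\mathbb R^A$ and $V_A$. Hence $\dim V_A\le|A|+1$. Let $P^A$ be the orthogonal projection on $V_A$.

**Lemma 1.** *Let $\beta$ be compatible with support $J$, and suppose that $F=J\setminus A$ is not empty. Then some $v\in V_A$ satisfies $\|v_F\|=1$ and $\|v_{F^c}\|\le\kappa/2$.*

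*Proof.* Let $D$ be an error covariance for $\beta$. Put $u=\Omega D\beta_F$ and $v=\beta_F-u$. Since $\beta=\Omega C+\Omega D\beta$,
$$v=\Omega C+\Omega D\beta_A-\beta_A\in H_A.$$
From $\Gamma\succeq I+D$ we get $\|u\|^2+u_F^\top Du_F\le u^\top\Gamma u=u_F^\top D\beta_F$. Therefore
$$\|u\|^2\le u_F^\top Dv_F\le\|u_F\|^2+\frac{\kappa^2}4\|v_F\|^2.$$
It follows that $\|v_{F^c}\|=\|u_{F^c}\|\le\frac\kappa2\|v_F\|$. If $v_F=0$, the first inequality forces $u=0$ and then $\beta_F=0$, a contradiction. Finally, set the coordinates of $v$ in $A$ to zero and rescale. ∎

**The union of the supports.** Start from $A=\emptyset$ and repeat the following $s$ times. Let the columns of $Y$ be an orthonormal basis of $V_A$. Draw a set $S$ of $\dim V_A$ rows with probability $\det(Y_S)^2$, where $Y_S$ consists of the rows in $S$, and add $S$ to $A$. These probabilities sum to one by the Cauchy–Binet formula. Each round takes $|A|$ to at most $2|A|+1$, so finally $|A|\le2^s-1$.

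Fix a compatible support $J$ and suppose that $F=J\setminus A\ne\emptyset$. By Cauchy–Binet again,
$$P(S\cap F=\emptyset\mid A)=\det(Y_{F^c}^\top Y_{F^c})\le1-q.$$
Indeed, every eigenvalue of this matrix lies in $[0,1]$, and by Lemma 1 one of them is at most $1-q$. Until $J$ is covered, each round thus finds a new element of $J$ with conditional probability at least $q$.

The final set contains $J$ with probability at least $q^s$, and its distribution does not depend on $J$. Summing inclusion probabilities over the union of the compatible supports gives $q^s\,\mathcal U(s,\kappa)\le2^s-1$.

If $\kappa^2\le(4s)^{-s-1}$, then $q^{-s}\le\exp(2^{-s})<(1-2^{-s})^{-1}$. Hence $\mathcal U(s,\kappa)<2^s$.

**The number of supports, for any $\kappa$.** Start from $A=\emptyset$ and add one predictor at a time, choosing $j$ with probability $P^A_{jj}/\dim V_A$. Stop after $s$ steps, or earlier if $V_A=\{0\}$.

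Let $J$ be a compatible support of size $s$. If $A\subsetneq J$, Lemma 1 gives $\sum_{j\in J\setminus A}P^A_{jj}\ge q$. The output therefore equals $J$ with probability at least $q^s/s!$. These events are disjoint for different $J$, so $\mathcal L(s,\kappa)\le s!\,q^{-s}$.

**The number of supports, for $\kappa^2\le(4s)^{-s-1}$.** We encode each compatible support $J$ of size $s$ by a Dyck word. Maintain sets $A\subseteq J$ and $O\subseteq J^c$, both initially empty. While $A\ne J$, let
$$W=\{v\in V_A:v_O=0\},$$
and let $j$ be the first index maximizing the diagonal of the projection on $W$. If $j\in J$, add it to $A$ and write "in". Otherwise add it to $O$ and write "out".

We show by induction that
$$\det P^A_{OO}\ge(4s)^{-|O|}, \tag{6}$$
and that $W\ne\{0\}$ whenever $A\ne J$.

Assume (6) and $A\ne J$. Then $|O|\le\dim V_A\le s$. All eigenvalues of $P^A_{OO}$ are at most one, so the smallest is at least $(4s)^{-s}$. The vector $v$ of Lemma 1 therefore satisfies
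$$\operatorname{dist}(v,W)^2=v_O^\top(P^A_{OO})^{-1}v_O\le(4s)^s\kappa^2/4\le\frac1{16s}.$$
Some coordinate of $v$ is at least $s^{-1/2}$ in absolute value, and $\|v\|^2\le2$. Its projection on $W$ thus has a coordinate of size at least $\frac34s^{-1/2}$ and squared norm at most 2. Hence $W\ne\{0\}$, the chosen diagonal entry is at least $1/(4s)$, and $j\notin A\cup O$.

By the Schur complement formula, that entry equals $\det P^A_{O\cup j,O\cup j}/\det P^A_{OO}$. So (6) survives an "out" step. It also survives an "in" step, because $P^A_{OO}$ is the $O\times O$ block of the projection on $H_A$, and $H_A$ increases.

By (6), $\dim W\le|A|+1-|O|$. Since $W\ne\{0\}$, we have $|O|\le|A|$ until the process stops. The word thus has $s$ letters "in", and no prefix has more "out" than "in". Padding it with "out" gives a Dyck word of length $2s$.

This word determines $J$, because each queried index depends only on $(\Gamma,C)$ and the earlier letters. There are $\binom{2s}{s}/(s+1)$ Dyck words of length $2s$. ∎

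#### Proof of the lower bounds in Theorems 3 and 4

**Step 1: from triangular systems to covariance matrices.** Let $L$ be strictly lower triangular and let $f$ be a vector. For $\epsilon>0$, let $\Gamma^0$ be the symmetric matrix with unit diagonal and $\Gamma^0_{jl}=\epsilon^{j-l}L_{jl}$ for $j>l$. Put $\beta_j=\epsilon^j\xi_j$ and $C_j=2\epsilon^jf_j$.

For diagonal $\Theta$, the equation $2(\Gamma^0-\Theta)\beta=C$ is equivalent to
$$(I+L+E_\epsilon-\Theta)\xi=f. \tag{7}$$
Here $E_\epsilon$ is strictly upper triangular, with $(E_\epsilon)_{jl}=\epsilon^{2(l-j)}L_{lj}$. As $\epsilon\to0$, we have $\Gamma^0\to I$ and $E_\epsilon\to0$.

Set $\Gamma=2\Gamma^0+\frac{\kappa_1}2I$ and $D=2\Theta+\frac{\kappa_1}2I$. Suppose that (7) has solutions with $\xi$ bounded as $\epsilon\to0$, and with $\Theta$ constant on each modality and $\|\Theta\|\le\kappa_1/4$. Then for small $\epsilon$ the vector $\beta$ is compatible with $(\Gamma,C)$, and it has the same support as $\xi$.

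**Step 2: $2^s-1$ predictors.** Take a complete binary tree with $s$ levels, and let each level be a modality. Number the nodes so that ancestors come first. Write $v\sigma$, with $\sigma=\pm1$, for the children of $v$. Put $\eta=\kappa_1/10$ and define affine functions
$$\chi_{\rm root}(\xi)=1,\qquad\chi_{v\sigma}(\xi)=\tfrac12\big\{\chi_v(\xi)+\sigma(\xi_v-\chi_v(\xi))/\eta\big\}.$$
The function $\chi_v$ involves only strict ancestors of $v$. Define $L$ and $f$ by $f_v-(L\xi)_v=\chi_v(\xi)$.

Fix a path from the root to a leaf. Put $\xi_v=1+\eta\sigma$ if the path goes from $v$ to $v\sigma$, put $\xi_v=1$ at the leaf, and put $\xi_v=0$ off the path. By induction, $\chi_v(\xi)$ equals one on the path and zero off it.

Row $v$ of $E_\epsilon$ involves only descendants of $v$. Hence (7) holds at every node off the path, whatever $\Theta$ is. On the path it holds with
$$\Theta_{vv}=1-\{1-(E_\epsilon\xi)_v\}/\xi_v,$$
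which is at most $\kappa_1/4$ in absolute value for small $\epsilon$. Use this value throughout the level of $v$. Every path is then a compatible support, and the paths cover all $2^s-1$ nodes.

**Step 3: a Catalan number of supports.** Take $p=K=2s$. Let $J$ range over the sets of positions of "in" in the Dyck words of length $2s$.

The $i$th element of $J^c$ comes after the $i$th element of $J$. Hence $\det G_{J^cJ}$ is a nonzero polynomial in the entries of a strictly lower triangular matrix $G$. Choose $G$ so that all these determinants are nonzero.

For $b\in\mathbb R^{2s}$, let $u^J$ be supported on $J$ and equal to $-G_{J^cJ}^{-1}b_{J^c}$ there. Then $b+Gu^J$ vanishes on $J^c$. For $j\in J$, its $j$th entry is $b_j$ plus a linear function of $b_{J^c}$. We can therefore choose $b$ so that $b+Gu^J$ has support exactly $J$, for every $J$.

For $\eta>0$, put $I+L=(I+G/\eta)^{-1}$ and $f=(I+L)b$. The vector $\xi^J=b+Gu^J+\eta u^J$ satisfies $(I+L)\xi^J=f+\eta u^J$. Fix $\eta$ so small that, for every $J$, the vector $\xi^J$ has support $J$ and $|\eta u_j^J/\xi_j^J|<\kappa_1/4$ on $J$.

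As $\epsilon\to0$, the $J^c\times J$ block of $(I+L+E_\epsilon)^{-1}$ tends to the invertible matrix $G_{J^cJ}/\eta$. So there are vectors $u(\epsilon)\to\eta u^J$, supported on $J$, such that
$$\xi(\epsilon)=(I+L+E_\epsilon)^{-1}\{f+u(\epsilon)\}$$
vanishes on $J^c$. Moreover $\xi(\epsilon)\to\xi^J$. Equation (7) now holds with $\Theta_{jj}=u_j(\epsilon)/\xi_j(\epsilon)$ on $J$ and $\Theta_{jj}=0$ elsewhere. For small $\epsilon$, every $J$ is therefore a compatible support.

**Step 4: large $\kappa$.** Let $k=\lfloor\kappa\rfloor-2$. Take levels $1,\dots,s$ of a complete $k$-ary tree, omitting the root. Let $\Gamma^0$ equal $I+\mathbf 1\mathbf 1^\top$ on each group of $k$ siblings, $-\epsilon$ between a parent and a child, and zero elsewhere. Let $C^0$ be the indicator of level 1. A modality consists of the nodes with a given level and a given position among their siblings.

Fix a path from level 1 to level $s$. Let $\beta$ equal $\epsilon^{l-1}$ at its node of level $l$ and zero off the path. Let $D^0$ equal $1-\epsilon^2$ on the modalities that the path meets before level $s$, one on the modality that it meets at level $s$, and zero elsewhere. Direct substitution gives $(\Gamma^0-D^0)\beta=C^0$.

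On each sibling group, with the position used by the path listed first, the quadratic form of $\Gamma^0-D^0$ is at least
$$\Big(\sum_ja_j\Big)^2+\sum_{j\ge2}a_j^2\ge\frac{\|a\|^2}{k+1}.$$
The inequality follows by applying Cauchy–Schwarz to $a_1=\sum_ja_j-\sum_{j\ge2}a_j$. For small $\epsilon$, we thus have $\Gamma^0-D^0\succeq I/(k+2)$.

Multiply $\Gamma^0$, $D^0$ and $C^0$ by $k+2\le\kappa$ to obtain (A2). Then halve $C$ and $\beta$ to obtain (A1). Every path is a compatible support, and the paths cover all $k^s$ leaves. ∎
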